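\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem*{Examples}{Examples}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Ha}{\mathcal{H}^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Saturation of Stable ReLU Flows\\ with Applications to the Choice of Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise linear activations are admissible in normalizing flows. We determine what they cost when the flow is stable, that is, when its partial compositions are uniformly bi-Lipschitz on the bulk of the data. To approximate a given smooth positive density within $\eps$ in total variation, a stable planar or Sylvester ReLU flow of any depth needs of the order of $\eps^{-1}$ neurons, unless the density arises from a Gaussian by a map with constant Jacobian determinant. It needs of the order of $\eps^{-1/2}$ neurons unless the density is itself Gaussian. Both exponents are sharp in every dimension $n\ge2$. In contrast, stable planar flows approximate every Gaussian mixture with a common covariance using $(\log\frac1\eps)^{O(1)}$ tanh or softplus layers, or $\eps^{-o(1)}$ ELU layers. The cost of ReLU is thus exponential, and its cause is piecewise linearity rather than non-smoothness.
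\end{abstract}

\section{Introduction}

A normalizing flow is a composition $f=f_L\circ\dots\circ f_1$ of invertible layers on $\R^n$. We read it from the data space to the latent space, which carries the standard Gaussian density $\varphi$. By the change of variables formula, it models the density
\begin{align}\label{eq:cvf}
p_f(x)=\varphi(f(x))\,|\det J_f(x)|.
\end{align}
Koenen, Wright, Maa{\ss} and Behrmann \cite{KWMB} proved that \eqref{eq:cvf} holds for $\L$-diffeomorphisms, which may fail to be smooth on a closed null set. This admits ReLU and ELU in planar flows \cite{RM} and contractive residual flows \cite{iResNet}. They left open whether, and when, anything is gained by such activations.

For ordinary networks, depth makes up for piecewise linearity. At fixed depth, the approximation order of ReLU networks saturates \cite{Yarotsky,SX,LWWZ}, while that of smooth networks does not \cite{Mhaskar,LWWZ}. At growing depth, ReLU networks converge exponentially on analytic targets, including transport maps \cite{Yarotsky,ZM}. Those constructions fold the input many times. The layers of a flow cannot fold, and they have to remain well conditioned if the flow is to be inverted numerically \cite{Exploding}.

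We show that under this requirement depth does not make up for piecewise linearity. The null set ignored in \eqref{eq:cvf} has an area. In a stable flow this area grows only additively with the layers, and it limits the accuracy of $p_f$. The resulting lower bounds apply to each individual target, with arbitrary real weights. We match their exponents by constructions. We also prove that the other three activations treated in \cite{KWMB}, including the non-smooth ELU, do not saturate.

The closest upper bounds concern neural ODEs with one ReLU neuron and piecewise constant controls, whose flow maps are planar flows. Their universality was proved in \cite{RBZ,AGR}, and Geshkovski and Ruiz-Balet \cite[Thm.~1.2]{GR} reach error $\eps$ with $O(\eps^{-2})$ layers for Sobolev-regular transports. For smooth transports we lower the exponent from $2$ to $1$, which is optimal for stable flows. Known negative results include constraints on exact representation and depth bounds in terms of the dimension \cite{KC}, counting bounds \cite{KMR}, and the non-universality of flows with constant Jacobian determinant \cite{Draxler}. To our knowledge, the order of convergence to a fixed multivariate target had not been determined.

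\section{Background on Stable Approximation}

Throughout, $n\ge2$, $\lambda^n$ is Lebesgue measure and $Q_R=[-R,R]^n$. The target $p$ is a continuous, strictly positive probability density, written as
\[
p=(2\pi)^{-n/2}e^{-U}.
\]
Errors are measured by $\TV(p,q)=\int(p-q)_+\,d\lambda^n$. All layers are bi-Lipschitz $\L$-diffeomorphisms of $\R^n$ onto itself. A \emph{planar layer} with activation $h$ has the form $x\mapsto x+u\,h(w^Tx+b)$. We write $F_k=f_k\circ\dots\circ f_1$ and $F_0=\id$.

\begin{Definition}[Stable approximation]\label{def:stable}
Let $K\ge1$ and $0<\eps<1$. A flow $f$ is a \emph{$(K,\eps)$-approximation} of $p$ if $\TV(p,p_f)\le\eps$ and there is a cube $Q_R$ of $p$-measure at least $1-\eps$ such that
\[
K^{-1}|x-y|\le|F_k(x)-F_k(y)|\le K|x-y|\qquad(x,y\in Q_R,\ 0\le k\le L).
\]
The least number of planar layers with activation $h$ in such a flow is denoted by $L_h(p,K,\eps)$.
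\end{Definition}

The definition places no bound on individual weights. Its second condition holds, for example, for residual layers $\id+g_k$ with $\Lip(g_k)<1$ and $\prod_k(1-\Lip(g_k))^{-1}\le K$.

A map with constant Jacobian determinant can only rearrange and rescale the values of $\varphi$, as observed in \cite{Draxler}. Accordingly, we call $p$ \emph{equimeasurable with a Gaussian} if there is a $c\in\R$ such that
\begin{align}\label{eq:equi}
\lambda^n\{U\le s\}=e^{-c}\,\lambda^n\{z:\tfrac12|z|^2\le s+c\}\qquad(s\in\R).
\end{align}
This says that the superlevel sets of $p$ have the same volumes as those of some Gaussian density. Equivalently, $U(X)+c$ and $\frac12|Z|^2$ have the same law, where $X\sim p$ and $Z\sim\varphi$.

\section{Saturation of Piecewise Affine Flows}

\subsection{The Area of the Exceptional Set}

\begin{Definition}[Kink number]
Let $g$ be a continuous map with finitely many affine pieces. Its \emph{exceptional set} $\Sigma(g)$ consists of the points near which $g$ is not affine. Its \emph{kink number} $N(g)$ is the largest number of breakpoints of the restriction of $g$ to a line. For a flow with such layers we put
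\[
N=\sum_{k=1}^LN(f_k),\qquad \Sigma=\bigcup_{k=1}^LF_{k-1}^{-1}\big(\Sigma(f_k)\big).
\]
\end{Definition}

\begin{Examples}
Let the activation be ReLU or Leaky ReLU.
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Affine layers have kink number $0$, and planar layers have kink number at most $1$.
\item Sylvester layers \cite{Sylvester} and residual blocks with one hidden layer of $m$ neurons have kink number at most $m$. For flows made of these, $N$ is at most the total number of neurons.
\item A residual block with $D$ hidden layers of width $m$ has kink number less than $(m+1)^D$. For $L$ such blocks, $N\le L(m+1)^D$ is still linear in $L$.
\end{enumerate}
\end{Examples}

The usual bound on the number of breakpoints is multiplicative under composition. Stability gives an additive bound for the Hausdorff measure $\Ha$ of $\Sigma$ (proved in Appendix~\ref{app:A}):

\begin{Lemma}[Area]\label{lem:area}
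If every $F_k$ is $K$-bi-Lipschitz on $Q_R$, then
\[
\Ha(\Sigma\cap Q_R)\le n\,(2\sqrt n\,K^2R)^{n-1}N.
\]
\end{Lemma}

The idea of measuring a ReLU network by this area is due to Hanin and Rolnick \cite{HR}, who bound its expectation for random parameters.

\subsection{Lower Bounds}

Our first main result turns the area bound into a bound on accuracy (proved in Appendix~\ref{app:A}):

\begin{Theorem}[Saturation]\label{thm:lower}
Let $p$ be locally Lipschitz. Every $(K,\eps)$-approximation of $p$ with piecewise affine layers satisfies the following bounds, in which the constants are positive.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item If $p$ is not equimeasurable with a Gaussian, then
\[
K^{2n}(N+1)\ge c(p)\,\eps^{-1}.
\]
\item If no $K$-bi-Lipschitz map with a.e.\ constant $|\det J|$ transports $p$ to $\varphi$, then
\[
N+1\ge c(p,K)\,\eps^{-1}.
\]
This applies for every $K$ if $p$ is $C^1$ and has more than one critical point.
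\item If $p$ is $C^2$ and not Gaussian, then
\[
N+1\ge c(p,K)\,\eps^{-1/2}.
\]
\end{enumerate}
Parts (a) and (b) remain true if the flow also contains $C^1$ layers with constant Jacobian determinant, which are not counted in $N$.
\end{Theorem}

The reason is as follows. By \eqref{eq:cvf}, the step function $\log|\det J_f|$ has to approximate the Lipschitz function $\frac12|f|^2-U$. A typical line meets $O(N)$ steps. An error $o(1/N)$ is therefore possible only if both functions are nearly constant. An error $o(1/N^2)$ also forces $J_f^TJ_f$ to approximate the Hessian of $U$. Then $U$ is convex with constant Hessian determinant, and hence quadratic by the theorem of J\"orgens, Calabi and Pogorelov.

The constant in (a) does not depend on $K$. Thus, for such a target, flows with $N=O(\eps^{-1+\delta})$ must have bi-Lipschitz constants at least of order $\eps^{-\delta/2n}$. The case $N=0$ corresponds to the obstruction of \cite{Draxler}. The last sentence of the theorem shows that inserting additive coupling layers, however expressive, does not improve the order.

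\section{Activations in Stable Planar Flows}

We now consider the four activations of \cite[Table~1]{KWMB}: ReLU, tanh, softplus $t\mapsto\log(1+e^t)$, and ELU, which equals $t$ for $t\ge0$ and $\alpha(e^t-1)$ for $t<0$. Here $\alpha>0$, and ELU is not differentiable at $0$ unless $\alpha=1$.

\subsection{Upper Bounds}

\begin{Definition}[Regular target]
The density $p$ is \emph{regular} if $p=p_V$ for a $C^\infty$ diffeomorphism $V$ of $\R^n$ that is $K_0$-bi-Lipschitz for some $K_0$, and each of whose derivatives grows at most polynomially. It is \emph{analytically regular} if, in addition, $V$ extends holomorphically to a strip $\{x\in\mathbb C^n:|\im x|<\rho\}$ with bounded Jacobian.
\end{Definition}

Our second main result approximates such targets with almost no loss in conditioning (proved in Appendix~\ref{app:B}):

\begin{Theorem}[Stable constructions]\label{thm:upper}
Let $p$ be regular and $K>K_0$. As $\eps\to0$,
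\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item $L_{\ReLU}(p,K,\eps)\le\eps^{-1-o(1)}$;
\item $L_{\ReLU}(p,K,\eps)\le\eps^{-1/2-o(1)}$ if $|\det J_V|=1$;
\item $L_h(p,K,\eps)\le\eps^{-o(1)}$ for tanh, softplus and ELU with any $\alpha>0$.
\end{enumerate}
If $p$ is analytically regular, then for ReLU, tanh and softplus the factor $\eps^{-o(1)}$ can be replaced by $(\log\frac1\eps)^C$, with $C$ independent of $\eps$. All layers can be chosen to be contractive residual layers.
\end{Theorem}

Discretizing a path from the identity to $V$ by a scheme of fixed order gives only an algebraic rate. We instead use comparatively few time steps. Within each step, we repeatedly add layers that cancel half of the remaining error. These layers have summable sizes, so they increase the accuracy exponentially without harming stability.

\subsection{Gaussian Mixtures}

Both theorems apply to finite Gaussian mixtures with a common covariance and, more generally, to bounded data with added Gaussian noise (proved in Appendix~\ref{app:B}):

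\begin{Corollary}[Exponential separation]\label{cor:mix}
Let $p$ be the convolution of a non-degenerate Gaussian with a compactly supported probability measure that is not a point mass. For every sufficiently large fixed $K$, the bounds of Table~\ref{tab} hold as $\eps\to0$.
\end{Corollary}

\begin{table}[ht]
\centering
\caption{Depth of stable planar flows for the targets of Corollary~\ref{cor:mix}.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Activation & Depth $L=L_h(p,K,\eps)$\\
\midrule
ReLU & $c\,\eps^{-1}\le L\le\eps^{-1}(\log\frac1\eps)^C$\\[2pt]
ELU ($\alpha>0$) & $L\le\eps^{-o(1)}$\\[2pt]
Tanh & $L\le(\log\frac1\eps)^C$\\[2pt]
Softplus & $L\le(\log\frac1\eps)^C$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Local Perturbations of the Gaussian}

If the target has the tails of the base density, the ReLU exponent can be determined in every case. It takes only two values (proved in Appendix~\ref{app:B}):

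\begin{Theorem}[Exact exponent]\label{thm:exact}
Let $p\ne\varphi$ be $C^\infty$ and equal to $\varphi$ outside a compact set. For every sufficiently large $K$, the limit
\[
\lim_{\eps\to0}\frac{\log L_{\ReLU}(p,K,\eps)}{\log(1/\eps)}
\]
exists. It equals $\frac12$ if $p$ has exactly one critical point and is equimeasurable with a Gaussian, and it equals $1$ otherwise. For ELU, tanh and softplus, $L_h(p,K,\eps)\le\eps^{-o(1)}$ in both cases.
\end{Theorem}

The first case occurs for $p=\varphi\circ V$, where $V$ is any compactly supported, volume-preserving $C^\infty$ diffeomorphism that does not preserve $|x|$.

\section{Conclusion}

For regular non-Gaussian targets and stable planar flows, the question of \cite{KWMB} has a definite answer. ReLU brings no gain in approximation order, and on Gaussian mixtures it brings an exponential loss. Kinks alone are not responsible, since ELU with $\alpha\ne1$ converges faster than every power of the depth. These results concern approximation in a fixed dimension: the constants and the powers of the logarithm depend on $n$, and we make no claim about training. We have not determined the best power of $K$ in Theorem~\ref{thm:lower}(a), whether the logarithmic factor for ReLU is necessary, or whether ELU also achieves polylogarithmic depth.

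\appendix

\section{Saturation of Piecewise Affine Flows}\label{app:A}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:area}}]
Let $g$ be a piecewise affine layer. Almost every line parallel to $e_i$ meets $\Sigma(g)$ only in the interiors of $(n-1)$-dimensional faces transversal to $e_i$. Each such point is a breakpoint on the line, because two different affine maps that agree on a hyperplane have different derivatives in every transversal direction.

Let $\nu$ be the unit normal of the faces, and let $Q'$ be an axis-parallel cube of side $s$. Projecting along $e_i$ gives
\[
\int_{\Sigma(g)\cap Q'}|\nu_i|\,d\Ha\le N(g)\,s^{n-1}.
\]
Since $\sum_i|\nu_i|\ge1$, it follows that $\Ha(\Sigma(g)\cap Q')\le nN(g)s^{n-1}$.

The set $F_{k-1}(Q_R)$ lies in such a cube with $s=2\sqrt nKR$. On this set $F_{k-1}^{-1}$ is $K$-Lipschitz, so it multiplies $\Ha$ by at most $K^{n-1}$. Summing over $k$ proves the lemma.
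\end{proof}

If $C^1$ layers with constant Jacobian determinant are present, we assign them an empty exceptional set. The lemma and its proof are unchanged, and $\det J_f$ is still locally constant off the closed set $\Sigma$. Steps 1--3 below use nothing else about the layers.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Put
\[
G=\tfrac12|f|^2-U,\qquad \ell=\log|\det J_f|,\qquad \Delta=G-\ell=\log(p/p_f).
\]
If one of the three bounds fails, there is a sequence of $(K,\eps)$-approximations along which
\[
\theta:=K^{2n}(N+1)\,\eps\to0.
\]
For (b) and (c) the number $K$ is fixed, and for (c) we even have $(N+1)^2\eps\to0$. All limits refer to this sequence, whose index we omit.

\medskip\noindent\emph{Step 1: $G$ is asymptotically constant.}
Fix a cube $Q=Q_R$ of $p$-measure at least $\frac12$. Constants $C$ may depend on $p$ and $Q$. Since $p>0$ and $\eps\to0$, the cube of Definition~\ref{def:stable} eventually contains $Q$.

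The set $f(Q)$ eventually has Gaussian measure at least $\frac14$, so it contains a point of norm at most $C$. Hence $|f|\le CK$ on $Q$, and $G$ is $\Lambda$-Lipschitz on $Q$ with $\Lambda=CK^2$. Since $p$ is bounded below on $Q$ and $\min(|s|,1)\le2|e^{-s}-1|$, we also have
\begin{align}\label{eq:Delta}
\int_Q\min(|\Delta|,1)\,d\lambda^n\le C\eps.
\end{align}

Let $I$ be a segment parallel to $e_i$ that joins two opposite faces of $Q$ and meets $\Sigma$ in $m(I)<\infty$ points. Put $E(I)=\int_I\min(|\Delta|,1)$. These points cut $I$ into at most $m(I)+1$ intervals, on each of which $\ell$ is constant. If $G$ has oscillation $\omega$ on such an interval $I'$, then
\[
\Lambda E(I')\ge\int_{I'}\min(|G-\ell|,1)\,|G'|\ge\int_{G(I')}\min(|s-\ell|,1)\,ds\ge2\int_0^{\omega/2}\min(s,1)\,ds.
\]
The right side equals $\omega^2/4$ for $\omega\le2$ and is at least $\omega/2$ otherwise. So $\omega\le2\sqrt{\Lambda E(I')}+2\Lambda E(I')$. Summing over the intervals and using the Cauchy--Schwarz inequality gives
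\[
\osc_IG\le2\sqrt{(m(I)+1)\Lambda E(I)}+2\Lambda E(I).
\]

Now integrate over all segments parallel to $e_i$. By the area formula and Lemma~\ref{lem:area},
\[
\int m(I)\,dI\le\Ha(\Sigma\cap Q)\le CK^{2n-2}N.
\]
Together with \eqref{eq:Delta} and the Cauchy--Schwarz inequality, this yields
\[
\int\osc_IG\,dI\le C(\sqrt\theta+\theta)\to0.
\]
Changing one coordinate at a time, we obtain $\int_Q\int_Q|G(x)-G(y)|\,dx\,dy\to0$. The cube $Q$ was arbitrarily large. Hence, if $c_f$ denotes the mean of $G$ over $Q_1$, then $G-c_f\to0$ in $L^1_{\mathrm{loc}}(\R^n)$.

\medskip\noindent\emph{Step 2: proof of (a).}
Let $X\sim p$. By Step 1, $\frac12|f(X)|^2-U(X)-c_f\to0$ in probability. The law of $f(X)$ is within $\eps$ of the standard Gaussian in total variation. By tightness, the numbers $c_f$ are bounded, and we pass to a subsequence with $c_f\to c$. Then $U(X)+c$ has the law of $\frac12|Z|^2$. So $p$ is equimeasurable with a Gaussian, contrary to the hypothesis of (a).

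\medskip\noindent\emph{Step 3: proof of (b).}
Let $K$ be fixed. By the Arzel\`a--Ascoli theorem, a further subsequence converges locally uniformly to a $K$-bi-Lipschitz map $F:\R^n\to\R^n$. Its image is closed, and it is open by invariance of domain, so $F$ is onto. In the limit,
\[
F(X)\sim\varphi\qquad\text{and}\qquad\tfrac12|F|^2=U+c.
\]
The change of variables formula for bi-Lipschitz maps gives $|\det J_F|=p/(\varphi\circ F)=e^c$ almost everywhere. This contradicts the hypothesis of (b).

For the last assertion of (b), let $F$ be any bi-Lipschitz transport with $|\det J_F|=e^c$ a.e. Then $U+c=\frac12|F|^2$ everywhere, by continuity. If $F(x)\ne0$, then $U$ decreases at a non-zero rate along the Lipschitz curve $s\mapsto F^{-1}((1-s)F(x))$ at $s=0$, so $\nabla U(x)\ne0$. Thus $F^{-1}(0)$ is the only critical point.

\medskip\noindent\emph{Step 4: proof of (c).}
By Steps 1 and 2 and \eqref{eq:Delta}, we have $\ell\to c$ locally in measure. Put $\delta=\eps^{1/4}(N+1)^{-1/2}$. Since $(N+1)^2\eps\to0$,
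\[
\delta(N+1)\to0\qquad\text{and}\qquad\eps/\delta^2\to0.
\]
By \eqref{eq:Delta} and Markov's inequality, $\Delta/\delta^2\to0$ locally in measure.

Fix $v\in\R^n$ and $R>0$. The points $x\in Q_R$ for which $[x-\delta v,x+\delta v]$ meets $\Sigma$ eventually have volume at most $2\delta|v|\,\Ha(\Sigma\cap Q_{R+1})$. This tends to $0$ by Lemma~\ref{lem:area}. For every other $x$, the map $f$ is affine and $\ell$ is constant near the segment. Therefore
\[
\frac{\Delta(x+\delta v)-2\Delta(x)+\Delta(x-\delta v)}{\delta^2}
=|J_f(x)v|^2-\frac{U(x+\delta v)-2U(x)+U(x-\delta v)}{\delta^2}.
\]
It follows that $|J_fv|^2\to v^T(D^2U)v$ locally in measure. Taking $v=e_i$ and $v=e_i+e_j$ gives $J_f^TJ_f\to D^2U$ locally in measure. Since $\det(J_f^TJ_f)=e^{2\ell}$ and $D^2U$ is continuous,
\[
D^2U\ge0\qquad\text{and}\qquad\det D^2U=e^{2c}\qquad\text{on }\R^n.
\]
By the J\"orgens--Calabi--Pogorelov theorem, a convex function on $\R^n$ with constant positive Hessian determinant is a quadratic polynomial. This holds even for viscosity solutions \cite{CL}, and in particular for $C^2$ functions. So $p$ is Gaussian, contrary to the hypothesis of (c).
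\end{proof}

\section{Activations in Stable Planar Flows}\label{app:B}

In this appendix, $C\ge1$ denotes constants that may change from line to line. They depend only on $n$, the activation, the map $V$, and the integer $r$ of Lemma~\ref{lem:neurons}. We write $\|q\|_\Omega$ for the supremum norm on $\Omega$. On a specified real domain, we put $\|q\|_{1,\infty}=\|q\|_\infty+\Lip(q)$.

For a fixed $\kappa\in[-1,1]$, define the associative \emph{product}
\[
g*q=q+g\circ(\id+\kappa q),
\]
whose neutral element is $0$. It has two uses. For vector-valued maps and $\kappa=1$, we have $(\id+g)\circ(\id+q)=\id+g*q$. For unit vectors $u,w$ and $\kappa=w^Tu$, the maps $x\mapsto x+u\,q(w^Tx)$ compose according to the product of their scalar \emph{profiles} $q$.

\subsection{From Sums to Compositions}

The first lemma turns a crude approximation by sums into an accurate approximation by compositions. It follows the pattern of iterations on shrinking complex domains in KAM theory and of successive correction in the Solovay--Kitaev theorem \cite{DN}.

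\begin{Lemma}[Iteration]\label{lem:iter}
Let $\Omega_0\supset\dots\supset\Omega_{2J}$ be open sets in $\mathbb C^n$ or $\mathbb C$, each containing the $\delta$-neighborhood of the next. Let $\mathcal D$ be a family of maps, let $A\ge1$, and let $\psi$ be holomorphic with $\|\psi\|_{\Omega_0}\le a\le\delta/(16A^2)$.

Assume the following for every $j<J$ and every product $q$ of members of $\mathcal D$ that is holomorphic on $\Omega_{2j}$ with $\|q\|_{\Omega_{2j}}\le2Aa$. For the remainder $d=\psi-q$, there are at most $m$ maps $g_i\in\mathcal D$, holomorphic on $\Omega_{2j+1}$, such that
\begin{align}\label{eq:crude}
\Big\|d-\sum_ig_i\Big\|_{\Omega_{2j+1}}\le\tfrac14\|d\|_{\Omega_{2j}},\qquad
\sum_i\|g_i\|_{\Omega_{2j+1}}\le A\|d\|_{\Omega_{2j}}.
\end{align}
Start with $q_0=0$, and obtain $q_{j+1}$ by multiplying $q_j$ from the left by the maps chosen for $\psi-q_j$. Then $\|\psi-q_j\|_{\Omega_{2j}}\le2^{-j}a$ for all $j\le J$.
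\end{Lemma}

\begin{proof}
Suppose that the estimate holds up to $j$. On $\Omega_{2j+1}$, the norms of all factors of $q_{j+1}$ sum to at most $\sum_{l\le j}A2^{-l}a\le2Aa\le\delta/2$. So for $x\in\Omega_{2j+2}$, every factor is evaluated within distance $2Aa$ of $x$. In particular, $q_{j+1}$ is holomorphic and bounded by $2Aa$ on $\Omega_{2j+2}$.

By Cauchy's estimate, a new factor $g_i$ has derivative at most $2\|g_i\|_{\Omega_{2j+1}}/\delta$ on the ball of radius $\delta/2$ around $x$. With $d=\psi-q_j$, we get
\[
\Big\|q_{j+1}-q_j-\sum_ig_i\Big\|_{\Omega_{2j+2}}\le\frac{2A\|d\|_{\Omega_{2j}}}{\delta}\cdot2Aa\le\tfrac14\|d\|_{\Omega_{2j}}.
\]
Adding the first inequality of \eqref{eq:crude} completes the induction.
\end{proof}

A \emph{wave} is a map $g(x)=b\sin(k^Tx+\vartheta)$ with $b,k\in\R^n$ and $\vartheta\in\R$. It has amplitude $|b|$ and frequency $|k|$. It is \emph{transversal} if $k^Tb=0$, in which case $\id+g$ preserves volume.

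\begin{Lemma}[Waves]\label{lem:waves}
There is a constant $C$ with the following property for all $P\ge C$. Let $\psi$ be holomorphic and bounded by $a\le P^{-C}$ on $\{|\im x|<1/P\}$. Suppose that $\psi$ maps $\R^n$ to $\R^n$ and is periodic in each coordinate with a common period in $[1,P]$. Then there are $m\le P^C$ waves, with frequencies at most $P^C$ and total amplitude at most $P^Ca$, such that
\[
\|(\id+g_m)\circ\dots\circ(\id+g_1)-(\id+\psi)\|_{1,\infty}\le2^{-P}\quad\text{on }\R^n.
\]
If $\det(I+J_\psi)=1$, the waves can be chosen transversal.
\end{Lemma}

\begin{proof}
We apply Lemma~\ref{lem:iter} with $\kappa=1$, $J=\lceil P\rceil$, $\delta=1/(4JP)$ and $\Omega_j=\{|\im x|<1/P-j\delta\}$. The family $\mathcal D$ consists of the waves with the given period.

Let $d$ be a remainder on $\Omega_{2j}=\{|\im x|<\rho\}$, and write $\|d\|$ for its norm there. Its Fourier coefficients satisfy $|\hat d_k|\le\|d\|e^{-\rho|k|}$. The frequencies $\pm k$ together contribute two waves, each of norm at most $2\|d\|e^{-\delta|k|}$ on $\Omega_{2j+1}$. The frequency lattice has spacing at least $1/P$. Hence these norms sum to at most $P^C\|d\|$, and those with $|k|>C\delta^{-1}\log(P/\delta)$ sum to at most $\|d\|/8$. This proves \eqref{eq:crude} with $A,m\le P^C$.

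The final remainder is at most $2^{-P}a$ on the strip $|\im x|<1/(2P)$. Cauchy's estimate gives the asserted bound on $\R^n$.

For the last statement, we admit only transversal waves to $\mathcal D$. Then $\det(I+J_q)=1=\det(I+J_\psi)$, also on the strip. On $\{|\im x|<\rho-\delta/2\}$ we have
\[
\|J_q\|,\|J_\psi\|\le4Aa/\delta\le1\qquad\text{and}\qquad\|J_d\|\le2\|d\|/\delta.
\]
Expanding the two determinants and subtracting gives $|\dv d|\le CAa\delta^{-2}\|d\|$ there. Consequently,
\[
|k^T\hat d_k|\le CAa\delta^{-2}\|d\|\,e^{-(\rho-\delta/2)|k|}.
\]
Replace each $\hat d_k$ with $k\ne0$ by its projection orthogonal to $k$. This does not increase any coefficient. It changes the truncated series by at most $P^Ca\|d\|$ on $\Omega_{2j+1}$, which is at most $\|d\|/8$ if $a$ is below a sufficiently large negative power of $P$. So \eqref{eq:crude} holds with transversal waves.
\end{proof}

\subsection{Realizing a Wave by Planar Layers}

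A \emph{neuron} is a profile $t\mapsto c\,h(\beta t+b)$. It corresponds to one planar layer. Constants are neurons, with $\beta=0$. The next lemma is the only place where the activation matters.

\begin{Lemma}[Neurons]\label{lem:neurons}
Fix one of the four activations and an integer $r\ge1$. There is a constant $C$ with the following property for all $P\ge C$, $\kappa\in[-1,1]$ and $\eta\in[2^{-P},1]$. Let $\psi(t)=a\sin(\omega t+\vartheta)$ with $0\le\omega\le P$ and $0\le a\le P^{-C}$. Then there are neurons $g_1,\dots,g_m$, each with Lipschitz constant at most $P^Ca$ on $\R$, such that on $[-P,P]$
\[
\|g_i*\dots*g_1\|_{1,\infty}\le P^Ca\quad(i\le m),\qquad\|g_m*\dots*g_1-\psi\|_{1,\infty}\le\eta.
\]
Their number satisfies $m\le C/\eta$ for ReLU, $m\le C\eta^{-1/r}$ for ELU, and $m\le P^C$ for tanh and softplus. For ReLU, also $\|g_m*\dots*g_1-\psi\|_\infty\le\eta^2$.
\end{Lemma}

\begin{proof}
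\emph{ReLU.}
Interpolate $\psi$ linearly on $\lceil1/\eta\rceil$ equal subintervals of $[-P,P]$. Since $|\psi''|\le aP^2$, the error is at most $aP^4\eta^2$ in value and $2aP^3\eta$ in slope.

We realize the interpolant exactly. Start with the constant $\psi(-P)$ and go through the nodes from left to right. Suppose that the current profile $q$ has slope $s$ to the right of the node $t_j$, and that slope $s'$ is required there. Multiply $q$ from the left by
\[
t\mapsto\frac{s'-s}{1+\kappa s}\,\ReLU\big(t-t_j-\kappa q(t_j)\big).
\]
Since $\id+\kappa q$ is increasing, this leaves $q$ unchanged to the left of $t_j$ and produces slope $s'$ to the right. All slopes that occur have modulus at most $aP$, which gives the remaining bounds.

\medskip\noindent\emph{Tanh.}
We apply Lemma~\ref{lem:iter} with $J=\lceil P\rceil$, $\delta=1/(4JP)$ and
\[
\Omega_j=\{t\in\mathbb C:|\re t|<(2J+2-j)P,\ |\im t|<1/P-j\delta\}.
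\]
Note that $\|\psi\|_{\Omega_0}\le2a$. Let $d$ be a remainder on $\Omega_{2j}=\{|\re t|<S,\ |\im t|<\rho\}$. It is real on the real axis. To verify \eqref{eq:crude}, we may normalize $\|d\|_{\Omega_{2j}}=1$.

Put $\sigma=\rho-\delta/2$ and $\beta=\pi/(2\sigma)$, so that $1\le\beta\le\pi P$. Let $\Gamma$ be the boundary of the rectangle $|\re z|\le S-1$, $|\im z|\le\sigma$. For $t\in\Omega_{2j+1}$, the only pole of $z\mapsto\sinh^{-2}(\beta(z-t))$ in this rectangle is $z=t$. Therefore
\[
d'(t)=\frac1{2\pi i}\oint_\Gamma\frac{\beta^2\,d(z)}{\sinh^2(\beta(z-t))}\,dz.
\]
The vertical sides are at distance at least $P-1$ from $t$ and contribute $O(e^{-P})$. On the horizontal sides, $\sinh^2(\beta(s\pm i\sigma-t))=-\cosh^2(\beta(t-s))$. Integrating from $0$ to $t$, we obtain
\begin{align}\label{eq:tanh}
d(t)=c_0+\frac\beta\pi\int_{-(S-1)}^{S-1}\im d(s+i\sigma)\,\tanh(\beta(t-s))\,ds+O(P^Ce^{-P})
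\end{align}
with a real constant $|c_0|\le P^C$.

On $\Omega_{2j+1}$, the poles of $\tanh(\beta(t-s))$ are at distance at least $\delta/2$. So this function and its $s$-derivative are bounded by $P^C$. Rounding $s$ inside $\tanh$ to a grid of mesh $P^{-C}$ turns \eqref{eq:tanh} into a sum of at most $P^C$ neurons. The error is at most $\frac14$, and the moduli of the coefficients sum to at most $P^C$. This proves \eqref{eq:crude} with $A,m\le P^C$.

By Lemma~\ref{lem:iter} and Cauchy's estimate, the final error on $[-P,P]$ is at most $2^{-P}\le\eta$ in $\|\cdot\|_{1,\infty}$. The remainders decrease geometrically, so the suprema and Lipschitz constants of all neurons sum to at most $P^Ca$. This bounds the partial products.

\medskip\noindent\emph{Softplus.}
Apply \eqref{eq:tanh} to $d'$, which is bounded by $2/\delta$ on $\Gamma$, and integrate once more. For softplus,
\[
\frac{d}{dt}\,\frac{h(2\beta t)+h(-2\beta t)}{2\beta}=\tanh(\beta t)\qquad\text{and}\qquad h(t)-h(-t)=t.
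\]
The functions $h(\pm2\beta(t-s))$ are holomorphic for $|\im t|<\sigma$. They and their $s$-derivatives are bounded by $P^C$ on $\Omega_{2j+1}$. The rest of the argument is the same as for tanh.

\medskip\noindent\emph{ELU.}
The rescaling $q\mapsto q(P\,\cdot)/P$ respects products and neurons. We may therefore work on $[-1,1]$, with a target whose $C^{r+2}$ norm is at most $b:=CP^{2r+4}a$. By the hypothesis on $a$, we may take $Pb$ smaller than any fixed constant.

Let $k_0=1$ if $\alpha\ne1$ and $k_0=2$ if $\alpha=1$. Put $s=r+2-k_0$. By the \emph{jet} of a function at a point we mean its $s$ right-hand derivatives of orders $k_0,\dots,r+1$.

For small $c\in\R^s$, form the product of the neurons $c_lh(-lt)$, $l=1,\dots,s$. On $t\le0$ it is linear, with some slope $\mu(c)$. Multiply it from the left by the linear profile with slope $-\mu(c)/(1+\kappa\mu(c))$, and call the result $\Gamma_c$. On a bounded interval, an affine profile is the product of an ELU neuron in its linear range and a constant. So on $[-3,3]$, the profile $\Gamma_c$ is a product of $s+2$ neurons with coefficients $O(|c|)$. It vanishes for $t\le0$ and is smooth in $(c,t)$ for $t\ge0$, where
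\[
\Gamma_0=0,\qquad\partial_{c_l}\Gamma_c(t)\big|_{c=0}=\alpha(e^{-lt}-1)+lt.
\]
For $k\ge k_0$, the $k$-th derivative of the last function at $0$ is $l^k$ times a non-zero number independent of $l$. By the Vandermonde determinant, the map from $c$ to the jet of $\Gamma_c$ at $0$ has an invertible derivative at $c=0$.

Now let $q$ be a profile that is small in $\|\cdot\|_{1,\infty}$ on $[-1,1]$ and small in $C^{r+2}([t_*,1])$. Put $y=\id+\kappa q$. Multiplying $q$ by a translate of $\Gamma_c$ gives
\begin{align}\label{eq:correct}
t\mapsto q(t)+\Gamma_c\big(y(t)-y(t_*)\big),
\end{align}
which agrees with $q$ to the left of $t_*$. Since $y$ is close to the identity, the inverse function theorem applies uniformly in $q$, $t_*$ and $\kappa$. Thus any sufficiently small change of the jet at $t_*$, of size $\zeta$, is achieved with $|c|\le C\zeta$. It changes $q$ by at most $C\zeta$ in $C^{r+2}([t_*,1])$.

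Divide $[-1,1]$ into $\lceil2\eta^{-1/r}\rceil$ intervals $[t_j,t_{j+1}]$ of equal length $\tau\le\eta^{1/r}$. Start with the tangent line of $\psi$ at $t_0=-1$. Successively use \eqref{eq:correct} to match the jet of $\psi$ at $t_0,t_1,\dots$. Let $B_j$ be the $C^{r+2}([t_j,1])$ norm of the error after the correction at $t_j$. Then $B_0\le Cb$. The jet of this error vanishes at $t_j$, so it has size at most $C\tau B_j$ at $t_{j+1}$. Hence
\[
B_{j+1}\le(1+C\tau)B_j.
\]
It follows that $B_j\le Cb$ for all $j$, which also justifies inductively the smallness required for \eqref{eq:correct}.

By Taylor's theorem, the $k_0$-th derivative of the final error is at most $Cb\tau^r$ on each interval. Its derivatives of lower order are continuous and vanish at $-1$. So the error is at most $Cb\eta$ in $\|\cdot\|_{1,\infty}$. All partial products have norm $O(b)$, and all neurons have Lipschitz constant $O(b)$. Undoing the rescaling completes the proof.
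\end{proof}

\subsection{Assembling the Flow}

The next lemma shows that errors accumulate only additively along a stable path.

\begin{Lemma}[Perturbation]\label{lem:perturb}
Let $G_0=\id,G_1,\dots,G_m$ be $K_1$-bi-Lipschitz $C^2$ diffeomorphisms of $\R^n$. Let $Q$ be compact and convex, and let $Q^+$ be its $1$-neighborhood. Let $B$ be a ball containing the $1$-neighborhoods of all $G_j(Q^+)$. Suppose that $H\ge1$ bounds the second derivatives of all $G_j$ on $Q^+$ and of all $G_j^{-1}$ on $B$. Let $g_j$ be bi-Lipschitz maps such that, on $B$,
\[
\|g_j-G_j\circ G_{j-1}^{-1}\|_\infty\le\eta_0,\qquad\Lip(g_j-G_j\circ G_{j-1}^{-1})\le\eta_1,\qquad\eta_0\le\eta_1.
\]
There is a constant $C=C(K_1)$ such that, if $CmH\eta_1\le1$, then on $Q$ and for all $j$,
\[
\|g_j\circ\dots\circ g_1-G_j\|_\infty\le Cm\eta_0,\qquad\Lip(g_j\circ\dots\circ g_1-G_j)\le CmH\eta_1.
\]
\end{Lemma}

\begin{proof}
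On $Q^+$ we have $g_j\circ G_{j-1}=G_j+d_j$ with $|d_j|\le\eta_0$ and $\Lip(d_j)\le K_1\eta_1$. Hence $\Theta_j=G_j^{-1}\circ g_j\circ G_{j-1}$ satisfies $|\Theta_j-\id|\le K_1\eta_0$ and, by the chain rule, $\|J_{\Theta_j}-I\|\le CH\eta_1$ almost everywhere on $Q^+$.

Therefore $\Theta=\Theta_j\circ\dots\circ\Theta_1$ maps $Q$ into $Q^+$, with $|\Theta-\id|\le mK_1\eta_0$ and $\|J_\Theta-I\|\le CmH\eta_1$ almost everywhere. Since $g_j\circ\dots\circ g_1=G_j\circ\Theta$, the claim follows from the chain rule and the convexity of $Q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
\emph{Step 1: a stable path.}
Since $\varphi$ is invariant under reflections, we may assume $\det J_V>0$. Write $J_V(0)=OS$ with $O\in SO(n)$ and $S$ positive definite. Join the identity to $J_V(0)$ by $O_sS^s$, where $O_s$ is a smooth path in $SO(n)$. Continue to $V$ along
\[
x\mapsto\frac{V(sx)-V(0)}s+sV(0)=\int_0^1J_V(\tau sx)\,x\,d\tau+sV(0),\qquad0\le s\le1.
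\]
This rescaling path is classical and was used for residual networks in \cite{BEL}.

We obtain a path $(V_t)_{0\le t\le1}$ of $K_0$-bi-Lipschitz diffeomorphisms from $\id$ to $V$. Its velocity field $v_t=(\partial_tV_t)\circ V_t^{-1}$ is piecewise continuous in $t$. Every $x$-derivative of $V_t$, $V_t^{-1}$ and $v_t$ grows at most polynomially, uniformly in $t$. If $\det J_V=1$, then $\dv v_t=0$.

In the analytic case, $V_t$ has bounded first and second derivatives on a fixed strip, and $\partial_tV_t$ grows at most quadratically there. By the inverse function theorem, $V_t^{-1}$ extends to a strip independent of $t$. Cauchy's estimates then give
\begin{align}\label{eq:analytic}
|D^jv_t(x)|\le C^{j+1}j!\,(1+|x|)^2\qquad(x\in\R^n,\ j\ge0).
\end{align}

\medskip\noindent\emph{Step 2: a trigonometric field.}
Put $R=\log\frac1\eps$. Since $V$ is bi-Lipschitz and transports $p$ to $\varphi$, the complement of $Q_R$ has $p$-measure at most $\eps/2$ for small $\eps$. Let $B$ be a centered ball of radius $R'=CR$ that contains the $1$-neighborhoods of all $V_t(Q_R^+)$. Put
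\[
P=\eps^{-\gamma}\ \text{ in the regular case},\qquad P=R^3\ \text{ in the analytic case},
\]
where $\gamma>0$ is fixed and small. The exponents $C$ below do not depend on $\gamma$; only the required smallness of $\eps$ does.

Choose a cutoff $\chi$ that equals $1$ for $|x|\le2$, vanishes for $|x|\ge3$, and satisfies $|D^j\chi|\le C^{j+1}(j!)^2$. Extend $\chi(x/R')v_t(x)$ periodically with period $8R'$, and let $\tilde v_t$ be its Fourier series truncated to $|k|\le P$. For every $j$, the Fourier coefficients are at most $C_jR^{C_j}|k|^{-j}$. Under \eqref{eq:analytic}, optimizing over $j$ bounds them by $R^C\exp(-|k|^{1/2}/C)$. In both cases, for small $\eps$,
\[
\|\tilde v_t-v_t\|_{1,\infty}\le\eps^2\ \text{ on }2B,\qquad|\tilde v_t|\le P^C\ \text{ on }\{|\im x|<1/P\}.
\]
If $\dv v_t=0$, then $v_{t,i}=\sum_j\partial_jA_{ij}$ for the antisymmetric matrix
\[
A_{ij}(x)=\int_0^1s^{n-2}\big(x_jv_{t,i}(sx)-x_iv_{t,j}(sx)\big)\,ds.
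\]
In that case we apply the cutoff to $A$ instead of $v_t$. The same estimates hold, and $\dv\tilde v_t=0$.

\medskip\noindent\emph{Step 3: one time step.}
Let $T$ be an integer of size $P^C$, with the exponent chosen large enough for the requirements of this step. Let $\Psi_j$ be the flow of $\tilde v_t$ from time $(j-1)/T$ to time $j/T$. Then $\Psi_j-\id$ is periodic, and it is holomorphic and bounded by $P^C/T$ on $\{|\im x|<1/(2P)\}$. The field $v_t$ and its first two derivatives are at most $P^C$ on $2B$. So Gronwall's inequality gives
\begin{align}\label{eq:step}
\|\Psi_j-V_{j/T}\circ V_{(j-1)/T}^{-1}\|_{1,\infty}\le C\eps^2\quad\text{on }B.
\end{align}

Apply Lemma~\ref{lem:waves} to $\Psi_j-\id$, with $2P$ in place of $P$. This gives at most $P^C$ waves, with frequencies at most $P^C$, total amplitude at most $P^C/T$, and error at most $2^{-2P}\le\eps^2$. Write each wave as $u\,\psi(w^Tx)$ with unit vectors $u,w$. In the volume-preserving case we can arrange $w^Tu=0$.

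Apply Lemma~\ref{lem:neurons} to each profile $\psi$, with a sufficiently large power of $P$ in place of $P$, and with an accuracy $\eta\in[\eps^2,\sqrt\eps]$ to be fixed later. We choose $T$ so large that the amplitude hypotheses of both lemmas hold, and that the following quantities are at most $1/P$:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item the sum of the $C^2(\R^n)$ norms of the waves of one time step;
\item the bounds on neurons and partial products in Lemma~\ref{lem:neurons}.
\end{itemize}
This choice does not depend on $\eta$. Each resulting planar layer is a contractive residual layer, and hence an $\L$-diffeomorphism by \cite[Sec.~4.3]{KWMB}.

Let $\Phi_j$ be the composition of the planar layers of the $j$-th time step. The partial compositions of the maps $\id+g$, where $g$ runs through its waves, are $2$-bi-Lipschitz. They and their inverses have second derivatives at most $C$. We apply Lemma~\ref{lem:perturb} to them, with $B$ in the role of $Q$. Its smallness condition holds, here and below, because $P^C\sqrt\eps\to0$ when $\gamma$ is small enough. Together with \eqref{eq:step}, we get
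\begin{align}\label{eq:block}
\|\Phi_j-V_{j/T}\circ V_{(j-1)/T}^{-1}\|_{1,\infty}\le P^C\eta\quad\text{on }B.
\end{align}
For ReLU, the supremum norm of this difference is at most $P^C(\eta^2+\eps^2)$. Moreover, every partial composition of planar layers within $\Phi_j$ differs from the identity by at most $C/P+P^C\eta=o(1)$ in $\|\cdot\|_{1,\infty}$ on $B$.

\medskip\noindent\emph{Step 4: stability and accuracy.}
Put $f=\Phi_T\circ\dots\circ\Phi_1$. Apply Lemma~\ref{lem:perturb} with $G_j=V_{j/T}$, $Q=Q_R$ and $H=P^C$. By \eqref{eq:block},
\[
\|\Phi_j\circ\dots\circ\Phi_1-V_{j/T}\|_{1,\infty}\le P^C\eta=o(1)\quad\text{on }Q_R\text{, for all }j.
\]
Together with the last sentence of Step 3, this shows that every partial composition of $f$ is $(K_0+o(1))$-bi-Lipschitz on $Q_R$. So the stability condition holds for small $\eps$.

Almost everywhere on $Q_R$, equation \eqref{eq:cvf} gives
\[
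|\log(p/p_f)|\le CR\,\|f-V\|_\infty+C\Lip(f-V)\le P^C\eta.
\]
In case (b), every layer has $w^Tu=0$, so $\det J_f=1=\det J_V$ exactly. Then only the first term occurs, and the bound improves to $P^C(\eta^2+\eps^2)$.

Take $\eta=\eps P^{-C'}$ in cases (a) and (c), and $\eta=\sqrt\eps\,P^{-C'}$ in case (b), with a sufficiently large constant $C'$. For small $\gamma$ and $\eps$, these values lie in $[\eps^2,\sqrt\eps]$, and
\[
\TV(p,p_f)\le\int_{\R^n\setminus Q_R}p\,d\lambda^n+\operatorname*{ess\,sup}_{Q_R}|\log(p/p_f)|\le\eps.
\]

By Lemma~\ref{lem:neurons}, the number of layers is at most $P^C\eps^{-1}$ in case (a), $P^C\eps^{-1/2}$ in case (b), $P^C$ for tanh and softplus, and $P^C\eps^{-1/r}$ for ELU. In the regular case, first $r$ and then $\gamma$ can be chosen to make $1/r+C\gamma$ arbitrarily small. In the analytic case, $P^C$ is a power of $\log\frac1\eps$.
\end{proof}

\subsection{Gaussian Mixtures and Local Perturbations}

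\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mix}}]
By Theorems~\ref{thm:lower}(a) and~\ref{thm:upper}, it suffices to show that $p$ is analytically regular and not equimeasurable with a Gaussian. Both properties are invariant under affine changes of variables. So let $p$ be the density of $Y+Z$, where $Z\sim\varphi$ and $Y\sim\nu$ are independent and $|Y|\le M$.

For regularity we use a transport of heat-flow type, as in \cite{MS,IS}. The densities $p_t$ of $tY+Z$, $0\le t\le1$, satisfy $\partial_tp_t+\dv(p_tv_t)=0$ with
\[
v_t(x)=\frac{\int y\,e^{t\,x^Ty-t^2|y|^2/2}\,d\nu(y)}{\int e^{t\,x^Ty-t^2|y|^2/2}\,d\nu(y)}.
\]
For $|\im x|<1/M$, the exponential has its argument in $[-1,1]$. Hence $v_t$ is holomorphic there and bounded by $M/\cos1$. On a thinner strip it has bounded derivative, so $|\im v_t(x)|\le C|\im x|$. By Gronwall's inequality, its flow from $t=1$ to $t=0$ is holomorphic with bounded Jacobian on a still thinner strip. On $\R^n$ this flow is a bi-Lipschitz diffeomorphism transporting $p$ to $\varphi$, and its higher derivatives are bounded by Cauchy's estimates. Thus $p$ is analytically regular.

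Next, $U(x)=-\log\int e^{-|x-y|^2/2}\,d\nu(y)$. So the set $\{U\le\frac12s^2\}$ lies in the centered ball of radius $s+M$. Let $y_1\ne y_2$ belong to the support of $\nu$. For every $\delta>0$,
\[
U(x)\le\tfrac12(|x-y_i|+\delta)^2-\log\nu\big(\{y:|y-y_i|<\delta\}\big)\qquad(i=1,2).
\]
For large $s$, the set therefore contains the balls of radius $s-2\delta$ around $y_1$ and $y_2$. If $\omega_n$ denotes the volume of the unit ball, their union has volume
\[
\omega_n(s-2\delta)^n+\big(\omega_{n-1}|y_1-y_2|+o(1)\big)s^{n-1}.
\]
Fixing a small $\delta$, we find $c_1>0$ such that, for large $s$,
\[
\omega_ns^n+c_1s^{n-1}\le\lambda^n\{U\le\tfrac12s^2\}\le\omega_n(s+M)^n.
\]
Under \eqref{eq:equi}, this volume would equal $e^{-c}\omega_n(s^2+2c)^{n/2}$. The leading term forces $c=0$, which contradicts the lower bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
We use Moser's method \cite{Moser}: if $\rho_0,\rho_1$ are smooth and positive and $\dv Y=\rho_1-\rho_0$, then the time-one map $\Theta$ of the field $-Y/((1-t)\rho_0+t\rho_1)$, when it exists, satisfies $(\rho_1\circ\Theta)\det J_\Theta=\rho_0$.

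The function $\varphi-p$ is compactly supported and has integral zero, so it is the divergence of a smooth compactly supported field. Hence $p=p_V$ for a compactly supported diffeomorphism $V$, and $p$ is regular. Theorem~\ref{thm:upper} gives the statement on ELU, tanh and softplus, and an exponent of at most $1$ for ReLU. If $p$ is not equimeasurable with a Gaussian or has more than one critical point, Theorem~\ref{thm:lower}(a) or (b) gives the matching lower bound.

In the remaining case, $p$ is not Gaussian, so Theorem~\ref{thm:lower}(c) gives an exponent of at least $\frac12$. By Theorem~\ref{thm:upper}(b), it suffices to find a regular transport with $|\det J_V|=1$. This is a global form of the isochore Morse lemma \cite{CV}, which we prove directly.

Since $U=\frac12|x|^2$ outside a compact set, the constant in \eqref{eq:equi} is $c=0$. Hence $\min U=0$, and the minimum is attained at the only critical point $x_0$. This point is non-degenerate. Otherwise, rescaling by $\sqrt s$ around $x_0$ and applying Fatou's lemma would give $s^{-n/2}\lambda^n\{U\le s\}\to\infty$ as $s\to0$, contradicting \eqref{eq:equi}.

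By the Morse lemma, there is a local diffeomorphism $W$ near $0$ with $U(W(y))=\frac12|y|^2$. A partition of unity gives a smooth field $\xi$ with $\xi^T\nabla U=2U$ that equals the image of the field $y\mapsto y$ under $W$ near $x_0$, and equals $x$ for large $|x|$. Its flow $\Xi_s$ is complete and satisfies $U\circ\Xi_s=e^{2s}U$. The formula $W(e^sy)=\Xi_s(W(y))$ extends $W$ to a diffeomorphism of $\R^n$. This extension satisfies $U(W(y))=\frac12|y|^2$ and is homogeneous of degree one for large $|y|$.

By \eqref{eq:equi}, the function $\rho=|\det J_W|$ has mean $1$ on every centered ball, and hence on every centered sphere. Write each $O\in SO(n)$ as $e^{A}$, where $A=A(O)$ is antisymmetric, bounded and measurable in $O$. With $dO$ the normalized Haar measure, define
\[
Y(y)=\int_{SO(n)}\int_0^1\rho(e^{sA}y)\,Ay\,ds\,dO.
\]
This field is smooth, tangent to the centered spheres, and homogeneous of degree one for large $|y|$. Since $\dv\big(\rho(e^{sA}y)Ay\big)=\partial_s\,\rho(e^{sA}y)$, we have
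\[
\dv Y(y)=\int_{SO(n)}\rho(Oy)\,dO-\rho(y)=1-\rho(y).
\]
Moser's method with $\rho_0=\rho$ and $\rho_1=1$ yields a diffeomorphism $\Theta$ with $\det J_\Theta=\rho$ and $|\Theta(y)|=|y|$, which is homogeneous of degree one for large $|y|$.

The map $V=\Theta\circ W^{-1}$ therefore satisfies $|\det J_V|=1$ and $\frac12|V|^2=U$, so $p=p_V$. It is a diffeomorphism that is homogeneous of degree one outside a compact set. Hence it is bi-Lipschitz and all its derivatives of positive order are bounded, as required.
\end{proof}

\end{document}
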